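# Long-Run Behaviour of Dynamic Traffic Equilibria with Junction Side Constraints and One Origin or One Destination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipliers of a side constrained traffic assignment model are commonly read as the queueing delays that remain once the traffic has settled. We ask whether it does settle. We study a dynamic model with vertical first-in-first-out queues, in which travellers take fastest routes, the side constraints hold at all times, and the delay caused by a constraint is distributed over the links according to its gradient. The demand is constant and has one origin or one destination. The travel costs are monotone and least at zero flow, the side constraints are convex and nondecreasing, and both couple only links that enter the same junction.

For strictly feasible demand, we prove that a dynamic equilibrium exists and that every dynamic equilibrium has bounded travel times, even if the costs are asymmetric. If the costs are symmetric, the queueing delays approach the set of static multipliers and the mean flows approach the set of static solutions. With constant costs and affine constraints, a steady state is reached in finite time for every feasible demand.

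Symmetry is necessary in the following sense. Any smooth junction model whose Jacobian is nonsingular and asymmetric at some positive, unsaturated flow can be placed in a network that has a nonconstant periodic equilibrium. If side constraints may couple different junctions, travel times can grow linearly at arbitrarily low load.

**Keywords:** Traffic Assignment, Side Constraints, Dynamic User Equilibrium, Distributed Queues, Queue Dynamics, Asymmetric Costs, Duality.

## 1 Introduction and motivation

A static traffic assignment model is meant to describe the state that a road network reaches when its demand stays constant for long enough. This reading rests on a claim about dynamics, namely that queues and route choices come to rest. The claim is especially important when the model contains joint capacities in junctions, since the delays that it predicts are then Lagrange multipliers, which have no measured travel time function behind them.

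Let $(\mathcal N,\mathcal A)$ be a network with $n$ nodes. We write $a=(v,w)$ for a link from $v$ to $w$, and allow parallel links. Each origin-destination (O-D) pair $(p,q)\in\mathcal C$ has a demand $d_{pq}>0$ and a nonempty set $\mathcal R_{pq}$ of simple routes. Let $F$ be the set of link flows obtained by assigning the demands to these routes, let $t$ be the link travel cost (time) mapping, and let
$$G=\{f\ge0\mid g_k(f)\le0,\ k\in\mathcal K\}.$$
The side constrained model asks for an $f^*\in F\cap G$ with

[TAP-SC]
$$t(f^*)^{\mathrm T}(f-f^*)\ge0,\qquad\forall f\in F\cap G.$$

We denote its solution set by $F^*$. Larsson and Patriksson [14] characterize the solutions as Wardrop equilibria for the generalized link costs
$$\bar t_a(f,\beta)=t_a(f)+\sum_{k\in\mathcal K}\beta_k\frac{\partial g_k(f)}{\partial f_a},\tag{1.1}$$
where
$$\beta\ge0,\qquad g(f)\le0,\qquad\beta^{\mathrm T}g(f)=0.\tag{1.2}$$
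If $\pi$ is the vector of least generalized O-D costs at such an equilibrium, we call $(\beta,\pi)$ a *static multiplier pair*.

In [14], the $k$th term of the sum in (1.1) is interpreted as the part of a *distributed queue* that stands on link $a$. Under postulated queue dynamics, every stationary flow is shown to solve [TAP-SC]. Whether the traffic ever becomes stationary is left open.

The closest answers concern the point queue model of Vickrey [20], in which each link has a constant travel time and a capacity of its own. Its dynamic equilibria were described through node arrival times by Kuwahara and Akamatsu [13], Koch and Skutella [12], and Cominetti, Correa and Larré [5]; Sering and Skutella [17] allow several terminals. For one O-D pair, Cominetti, Correa and Olver [6] prove that a feasible demand leads to a steady state in finite time. Olver, Sering and Vargas Koch [16] add uniqueness, continuity and the overloaded case, and Graf, Ritter and Vargas Koch [10] study tolls. These long-run results cover neither joint capacities nor flow-dependent link costs. Graf and Harks [9] consider general side constraints in dynamic assignment, but with the aim of defining and characterizing equilibria.

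We let (1.1) and (1.2) hold *at each instant*: a vehicle leaves a link when its time on the link equals the generalized cost at the current discharge rates. Special cases of this rule are familiar. With constant costs and link capacities it gives Vickrey's model. With separable costs it makes travel time a function of outflow, as in a limiting case of the model of Carey, Ge and McCartney [3]. With constant costs at a signal-controlled junction, it is a dynamic form of Smith's policy $P_0$ [18, 19], which maximizes capacity in the static model, and a relative of the oldest-cell-first rule of McKeown *et al.* [15].

Under the assumptions of Section 2, of which the main ones are that interactions are confined to junctions and that there is one origin or one destination, we obtain the following results.

1. If the demand is strictly feasible, then dynamic equilibria exist and all of them have bounded travel times (Theorems 3.3 and 3.6).
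2. If the costs are also symmetric, then all of them approach the solutions of [TAP-SC], with static multipliers as queueing delays (Theorem 3.4). For constant costs and affine constraints the time needed is finite (Theorem 3.5).
3. Every smooth, nonsingular asymmetry at a positive, unsaturated flow produces a periodic equilibrium in some network (Theorem 4.2).
4. Boundedness can fail when a side constraint involves two junctions (Theorem 4.3).

The use of the static dual objective as a potential is due to [6]. The entropy calculation by which we show that it increases is in the spirit of Bramson [2], and the rescaling used for asymmetric costs is the fluid limit method (e.g., Dai [8]). Our balance equations are those of an exchange economy; for Vickrey's model, a connection with exchange markets appears in [7].

## 2 Characterizations of dynamic equilibria

The links entering a node $w$ are its *approaches*, and their set is denoted by $\mathcal A_w$. The following assumptions are in force throughout, except that Assumption 2.2 is dropped in Theorem 4.3.

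**Assumption 2.1** (costs and side constraints)**.** *The functions $g_k$ are convex, continuously differentiable and nondecreasing, $g(0)<0$, and $G$ is bounded. The mapping $t$ is continuous and monotone on $G$, and*
$$t_a(f)\ge\tau_a\stackrel{\rm def}{=}t_a(0)>0,\qquad\forall f\in G,\ \forall a\in\mathcal A.$$

**Assumption 2.2** (junction structure)**.** *Each $g_k$ depends only on the flows on the approaches of one node. For $a\in\mathcal A_w$, the cost $t_a$ depends only on the flows on $\mathcal A_w$.*

**Assumption 2.3** (one origin or one destination)**.** *Either all O-D pairs have the same origin, or all have the same destination. No link enters an origin, and every node can be reached from an origin.*

The demand is *strictly feasible* if $g(\hat f)<0$ for some $\hat f\in F$. The costs are *symmetric* if $t=\nabla T$ on $G$ for some function $T$, which is then convex.

We describe the first-in-first-out operation of link $a$ by a nondecreasing function $b_a:\Re\to\Re$ of the time $\theta$, with $b_a(\theta)\le\theta-\tau_a$ and $b_a(\theta)\to\infty$ as $\theta\to\infty$. At time $\theta$, everything that entered before $b_a(\theta)$ has left. The *age* at the exit, and the exit time of a vehicle entering at time $\sigma$, are
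$$c_a(\theta)=\theta-b_a(\theta),\qquad e_a(\sigma)=\inf\{\theta\mid b_a(\theta)>\sigma\}.$$
The function $e_a$ is nondecreasing and right-continuous, and $e_a(\sigma)\ge\sigma+\tau_a$. In particular, going round a cycle never saves time. If $b_a$ is continuous at $\theta$, then
$$\theta\le e_a(\sigma)\implies b_a(\theta)\le\sigma,\qquad\quad\theta=e_a(\sigma)\implies b_a(\theta)=\sigma.\tag{2.1}$$

Vehicles enter route $r$ at a bounded, measurable rate $h_r(\theta)\ge0$, which is zero before some time. They proceed according to the functions $e_a$. We let $\pi_{pq}(\theta)$ be the least travel time from $p$ to $q$ for a departure at time $\theta$.

**Definition 2.4** (dynamic equilibrium)**.** *The pair $(h,b)$ is a* dynamic equilibrium *if the exit times of the vehicles on each link $a$ have a density $y_a$ (the discharge rate), and the following holds for almost every $\theta>0$.*

**(a)** *There is a vector $\beta(\theta)$ such that $(y(\theta),\beta(\theta))$ satisfies (1.2) and, for all $a\in\mathcal A$,*
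$$y_a(\theta)>0\implies c_a(\theta)=\bar t_a(y(\theta),\beta(\theta)),\tag{2.2a}$$
$$y_a(\theta)=0\implies c_a(\theta)\le\bar t_a(y(\theta),\beta(\theta)).\tag{2.2b}$$

**(b)** *In each O-D pair, $\sum_{r\in\mathcal R_{pq}}h_r(\theta)=d_{pq}$, and every route with $h_r(\theta)>0$ has travel time $\pi_{pq}(\theta)$.*

Conditions (a) and (b) are not imposed before time zero, so the network may initially hold vehicles on arbitrary routes. If $h=0$ for $\theta<0$, the equilibrium *starts from the empty network*.

As in [14, Assumption 3.4], one vector $\beta$ applies to all links, including empty ones. On an empty link, (2.2b) allows a hypothetical vehicle to leave before its age reaches $\bar t_a$; this only makes unused routes more attractive. No separate law of motion is postulated for $\beta$.

For $c\in\Re^{|\mathcal A|}$, define
$$Y(c)=\{y\in G\mid(c-t(y))^{\mathrm T}(f-y)\le0,\ \forall f\in G\}.$$
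This set is nonempty (Hartman and Stampacchia [11]) and, by monotonicity, convex. The mapping $Y$ has a closed graph. By Assumption 2.2, it is a product of mappings $Y_w$, each involving only $\mathcal A_w$.

Since $g(0)<0$, the Karush–Kuhn–Tucker theorem shows that (a) is equivalent to $y(\theta)\in Y(c(\theta))$. A junction therefore needs to know only the ages on its own approaches. The same theorem gives, for $y\in Y(c)$,
$$y_a>0\implies c_a\ge\tau_a;\qquad\quad0\in Y_w(c)\iff c_a\le\tau_a,\ \forall a\in\mathcal A_w.\tag{2.3}$$

We next describe equilibria through node labels $\ell\in\Re^n$, which will be the times at which a cohort of vehicles passes the nodes. Let $(D\ell)_a=\ell_w-\ell_v$ for $a=(v,w)$, and call $a$ *tight* if $(D\ell)_a=\tau_a$. Let $P$ be the closed set of labels for which every node can be reached from an origin along links with $(D\ell)_a\ge\tau_a$.

We write $\mathbf 1_v$ for a unit vector and $\mathbf 1$ for the vector of ones. Let $\Lambda(\ell)$ be the set of pairs $(\lambda,x)$ such that
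$$\lambda\ge0,\qquad\mathbf 1^{\mathrm T}\lambda=1,\tag{2.4a}$$
$$x_a=\lambda_wy_a\quad\forall a=(v,w),\qquad\text{for some }y\in Y(D\ell),\tag{2.4b}$$
$$D^{\mathrm T}x=\sum_{(p,q)\in\mathcal C}d_{pq}\lambda_p(\mathbf 1_q-\mathbf 1_p).\tag{2.4c}$$
The set $\Lambda(\ell)$ is convex, because (2.4b) says that $(\lambda_w,(x_a)_{a\in\mathcal A_w})$ belongs to the cone generated by $\{1\}\times Y_w(D\ell)$. A node with positive outflow either has positive inflow or is an origin with $\lambda_p>0$, and so
$$x_a>0\implies\lambda_v>0\ \text{ and }\ \lambda_w>0,\qquad a=(v,w).\tag{2.5}$$

**Definition 2.5** (label trajectory)**.** *A* label trajectory *is a Lipschitz continuous curve $(\ell(s),X(s))$ with $\ell(s)\in P$ for all $s$, whose derivative $(\lambda(s),x(s))$ belongs to $\Lambda(\ell(s))$ for almost all $s$.*

**Lemma 2.6** (equilibria yield label trajectories)**.** *Every dynamic equilibrium has a label trajectory on $[0,\infty)$ whose labels all tend to infinity and which has the following properties.*

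**(i)** *$X_a(s)=\int_{\ell_w(0)}^{\ell_w(s)}y_a(\theta)\,d\theta$ for $a=(v,w)$.*

**(ii)** *For each node $w$ and almost every large $\theta=\ell_w(s)$, the conditions (2.2) hold on $\mathcal A_w$ with $D\ell(s)$ in place of $c(\theta)$.*

**(iii)** *For each O-D pair and almost every large $\theta$, we have $\pi_{pq}(\theta)=\ell_q(s)-\ell_p(s)$ for some $s$ with $\ell_p(s)=\theta$.*

**Proof.** The arrival time $A_{pq}(\theta)=\theta+\pi_{pq}(\theta)$ is nondecreasing. It is strictly increasing on $[0,\infty)$, since otherwise a positive amount of traffic would reach $q$ at one instant.

We give a cohort number $\vartheta$ to each vehicle that departs at a time $\theta>0$. If there is one origin, let $\vartheta=\theta$ and $\ell_p(\vartheta)=\vartheta$. Otherwise, let $\vartheta=A_{pq}(\theta)$ and
$$\ell_p(\vartheta)=\inf\{\theta\ge0\mid A_{pq}(\theta)>\vartheta\}.$$
In both cases, $\ell_p$ is continuous, nondecreasing and unbounded, and a vehicle of cohort $\vartheta$ leaves $p$ at time $\ell_p(\vartheta)$.

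For any other node $w$, let $\ell_w(\vartheta)$ be the earliest time at which $w$ can be reached by leaving some origin $p$ at time $\ell_p(\vartheta)$. This function is nondecreasing and right-continuous, and
$$\ell_w(\vartheta)=\min_{a=(v,w)}e_a(\ell_v(\vartheta)).\tag{2.6}$$
In particular, $\ell(\vartheta)\in P$.

*Almost every vehicle of cohort $\vartheta$ passes each node $w$ of its route at time $\ell_w(\vartheta)$.* It cannot pass earlier. Suppose that a vehicle on a fastest route passes later. By right-continuity, one can leave some origin $p'$ slightly after $\ell_{p'}(\vartheta)$ and still reach $w$ before this vehicle. By following its route from $w$, one reaches its destination no later than it does. With one origin, this contradicts the strict monotonicity of $A_{pq}$. With several origins, it contradicts the definition of $\ell_{p'}(\vartheta)$.

Choose $\vartheta_0$ so large that all labels $\ell_v(\vartheta_0)$ are positive and exceed the time by which the initial vehicles have left the network. For $\vartheta_0\le\vartheta_1<\vartheta_2$, the amount of traffic with cohort numbers in $(\vartheta_1,\vartheta_2]$ that uses $a=(v,w)$ is then
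$$\int_{\ell_w(\vartheta_1)}^{\ell_w(\vartheta_2)}y_a(\theta)\,d\theta.\tag{2.7}$$
The amount that belongs to the O-D pair $(p,q)$ is $d_{pq}(\ell_p(\vartheta_2)-\ell_p(\vartheta_1))$.

*The labels are continuous on $[\vartheta_0,\infty)$.* Suppose that some labels jump at $\vartheta>\vartheta_0$, and choose among them one, $\ell_w$, with the least left limit. Then $w$ is not an origin. By (2.6), some $a=(v,w)$ satisfies $\ell_w(\vartheta-)\ge\ell_v(\vartheta-)+\tau_a$, so $\ell_v$ does not jump.

A single cohort has no mass. By (2.7), the approaches of $w$ therefore discharge nothing at almost every $\theta\in(\ell_w(\vartheta-),\ell_w(\vartheta))$. At such a time, (2.3) gives $b_a(\theta)\ge\theta-\tau_a>\ell_v(\vartheta)$. Hence $e_a(\ell_v(\vartheta))\le\theta<\ell_w(\vartheta)$, which contradicts (2.6).

We now use $s=\mathbf 1^{\mathrm T}(\ell(\vartheta)-\ell(\vartheta_0))$ as the parameter, and define $X$ by (i). The curve is Lipschitz continuous and satisfies (2.4a). Counting vehicles as in (2.7) gives (2.4c), and (iii) follows from the statement about passing times.

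To prove (ii), discard the countably many $\theta$ at which some $b_a$ jumps, or which $\ell_w$ attains at more than one $s$. For any other $\theta=\ell_w(s)$, (2.1) and (2.6) give $b_a(\theta)\le\ell_v(s)$. Equality holds at the exit time of almost every vehicle on $a$, and hence for almost every $\theta$ with $y_a(\theta)>0$. Thus $(D\ell(s))_a\le c_a(\theta)$, with equality where $y_a(\theta)>0$, and (ii) follows.

Finally, $x_a(s)=\lambda_w(s)y_a(\ell_w(s))$ almost everywhere, and $\lambda_w=0$ almost everywhere on the inverse image under $\ell_w$ of a null set. So (ii) gives (2.4b) where $\lambda_w>0$. Where $\lambda_w=0$, any element of $Y_w(D\ell)$ may be used. $\square$

**Lemma 2.7** (label trajectories yield equilibria)**.** *Consider a label trajectory on $[0,\infty)$ whose labels all tend to infinity. Suppose that either $\ell(0)\le0$, or $\ell_p(0)=0$ at all origins and $D\ell(0)\le\tau$. Then some dynamic equilibrium satisfies Lemma 2.6(i) with this trajectory. In the second case, it starts from the empty network.*

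**Proof.** By (2.3), the labels increase strictly along links with $x_a(s)>0$, so $x(s)$ is acyclic. By (2.4c) and Assumption 2.3, it can be decomposed into route flows $\xi_r(s)$ with $\sum_{r\in\mathcal R_{pq}}\xi_r(s)=d_{pq}\lambda_p(s)$. A fixed greedy rule makes these flows measurable. Let $h_r(\theta)\,d\theta$ be the image of $\xi_r(s)\,ds$ under $\ell_p$. The demands are then met for $\theta>\ell_p(0)$.

Extend the labels by $\ell(s)=\ell(0)+s\mathbf 1$ for $s<0$. Let $s_w(\theta)$ be the least $s$ with $\ell_w(s)=\theta$, and put
$$b_a(\theta)=\min\{\theta-\tau_a,\ \ell_v(s_w(\theta))\},\qquad a=(v,w).$$
For $\theta\le\ell_w(s)$ we have $b_a(\theta)\le\ell_v(s)$, so $e_a(\ell_v(s))\ge\ell_w(s)$.

If $x_a(s)>0$, then $\lambda_v(s)>0$ and $(D\ell(s))_a\ge\tau_a$. Hence $b_a(\theta)>\ell_v(s)$ for all $\theta>\ell_w(s)$, and $e_a(\ell_v(s))=\ell_w(s)$. The vehicles therefore follow the labels and no route is faster, which gives Definition 2.4(b).

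The discharge of $a$ is the image of $x_a\,ds=y_a\lambda_w\,ds$ under $\ell_w$. For almost every $\theta>\ell_w(0)$, the discharge rates on $\mathcal A_w$ thus form an element of $Y_w(D\ell(s_w(\theta)))$. In the second case, this also holds for $\theta<\ell_w(0)$, by (2.3). The ages are
$$c_a(\theta)=\max\{\tau_a,(D\ell(s_w(\theta)))_a\}.$$
Since $\bar t_a\ge\tau_a$, the conditions (2.2) follow. $\square$

The definitions of $Y$, $P$ and $\Lambda$ remain meaningful when $t$ and $\tau$ are multiplied by a factor $\chi\ge0$, including $\chi=0$.

**Lemma 2.8** (limits of label trajectories)**.** *If $\chi_\nu\to\chi\ge0$, then a locally uniform limit of label trajectories for the costs $\chi_\nu t$ is a label trajectory for the costs $\chi t$.*

**Proof.** Consider a differential inclusion whose right-hand side is bounded and has a closed graph and convex values. Uniform limits of its solutions are solutions (Aubin and Cellina [1, Section 1.4]). This applies to $\Lambda$, with $\chi$ as an additional, constant state variable. The condition $\ell\in P$ is closed in $(\chi,\ell)$. $\square$

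## 3 Long-run link queueing delays

We call a link vector $y$ *balanced* if $D^{\mathrm T}y=\sum d_{pq}(\mathbf 1_q-\mathbf 1_p)$. We call $\ell$ *steady* if $Y(D\ell)$ contains a balanced vector.

For the costs $t$, such a vector $y$ is acyclic by (2.3), so $y\in F$. Every $f\in F\cap G$ satisfies
$$t(y)^{\mathrm T}(f-y)\ge(D\ell)^{\mathrm T}(f-y)=0,$$
and hence $y\in F^*$. Further, let $\beta$ be a multiplier vector for the relation $y\in Y(D\ell)$. Then $D\ell\le\bar t(y,\beta)$, with equality on the links used. So $\beta$ and the differences $\ell_q-\ell_p$ form a static multiplier pair.

The next result is the basis of the analysis.

**Lemma 3.1** (dissipation)**.** *Let the costs be $t$ or zero. Let $\ell\in P$, let $(\lambda,x,y)$ satisfy (2.4), and suppose that $\lambda_v=\lambda_w$ on every tight link $(v,w)$. Then*
$$R\stackrel{\rm def}{=}\sum_{(p,q)\in\mathcal C}d_{pq}(\lambda_q-\lambda_p)-y^{\mathrm T}D\lambda\ge0.$$
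*If $R=0$, then $\lambda=\mathbf 1/n$ and $y$ is balanced.*

**Proof.** For each O-D pair, add a return link $a=(q,p)$ with $y_a=d_{pq}$ and $x_a=d_{pq}\lambda_p$. In the extended network, $x$ is a circulation, $x_a=\lambda_wy_a$ on every link, (2.5) still holds, and
$$R=\sum_{a=(v,w)}y_a(\lambda_v-\lambda_w).$$
Since $x$ is a circulation, $\sum_{a:\,x_a>0}x_a(\log\lambda_w-\log\lambda_v)=0$. Adding the two equations gives
$$R=\sum_{a=(v,w):\,y_a>0}y_a\left(\lambda_w\log\frac{\lambda_w}{\lambda_v}-\lambda_w+\lambda_v\right),\tag{3.1}$$
where the logarithmic term is read as zero if $\lambda_w=0$. Each bracket is nonnegative, and it vanishes only if $\lambda_v=\lambda_w$. Hence $R\ge0$.

Suppose that $R=0$. Then $\lambda_v=\lambda_w$ whenever $y_a>0$. The return links show that all origins and destinations have the same value of $\lambda$. Let $S$ be the set of nodes with a different value, and suppose that it is nonempty.

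Take a node of $S$ with the least label, and a path to it as in the definition of $P$. Let $w$ be the first node of $S$ on this path, and let $a=(v,w)$ be the link of the path that enters it. The labels do not decrease along the path, so $w$ also has the least label in $S$. Since $\lambda_v\ne\lambda_w$, the link $a$ is not tight, and so $(D\ell)_a>\tau_a$.

It follows that some approach $a'=(v',w)$ has $y_{a'}>0$ and $(D\ell)_{a'}>0$. For the costs $t$, this is a consequence of (2.3). For zero costs, it holds because $y$ maximizes $\sum_{a'\in\mathcal A_w}(D\ell)_{a'}y_{a'}$ over $G$, and this maximum is positive. Now $\ell_{v'}<\ell_w$, so $v'\notin S$, while $\lambda_{v'}=\lambda_w$. This is a contradiction.

Thus $\lambda=\mathbf 1/n$, and (2.4c) says that $y$ is balanced. $\square$

Along a label trajectory, the hypothesis on tight links holds for almost every $s$, because the derivative of $(D\ell)_a$ vanishes almost everywhere on a level set.

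For symmetric or zero costs, we define
$$H(c)=\max_{y\in G}\{c^{\mathrm T}y-T(y)\},\qquad\Phi(\ell)=\sum_{(p,q)\in\mathcal C}d_{pq}(\ell_q-\ell_p)-H(D\ell),$$
with $T=0$ in the latter case. The function $\Phi$ is the Lagrangean dual objective of [TAP-SC] with respect to the flow conservation constraints. We have
$$\Phi(\ell)\le T(f),\qquad\forall f\in F\cap G,\tag{3.2}$$
with equality if $f\in Y(D\ell)$.

**Lemma 3.2** (the traffic performs a dual ascent)**.** *Let the costs be symmetric or zero. Along a label trajectory, for almost every $s$, the number $y^{\mathrm T}D\lambda$ is the same for all $y\in Y(D\ell)$, and*
$$\frac{d}{ds}\Phi(\ell(s))=R\ge0.$$

**Proof.** Let both $\ell$ and the Lipschitz continuous function $H(D\ell(\cdot))$ be differentiable at $s$. Any $y\in Y(D\ell(s))$ attains the maximum that defines $H(D\ell(s))$. Hence $H(D\ell(\cdot))-y^{\mathrm T}D\ell(\cdot)$ has a minimum at $s$, and the derivative of $H(D\ell(\cdot))$ equals $y^{\mathrm T}D\lambda$. Lemma 3.1 completes the proof. $\square$

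Asymmetric costs have no potential of this kind. They are bounded, however, and therefore become negligible when the queues are long.

**Theorem 3.3** (bounded travel times)**.** *Let the demand be strictly feasible. Then the differences between the labels are bounded along every label trajectory on $[0,\infty)$. In every dynamic equilibrium, the travel times $\pi_{pq}(\theta)$ are bounded for $\theta\ge0$.*

**Proof.** Let
$$V(\ell)=\max_{y\in G}y^{\mathrm T}D\ell-\sum_{(p,q)\in\mathcal C}d_{pq}(\ell_q-\ell_p),$$
which is $-\Phi$ for zero costs. Choose $\hat f\in F$ and $\delta>0$ with $\hat f+\delta\mathbf 1\in G$. The last sum equals $\hat f^{\mathrm T}D\ell$, and a vector in $G$ remains in $G$ when some of its components are set to zero. Therefore
$$V(\ell)\ge\delta\sum_a(D\ell)_a^++\sum_a\hat f_a(D\ell)_a^-.$$

Each O-D pair has a route on which $\hat f$ is positive, so $|\ell_q-\ell_p|$ is at most a constant times $V(\ell)$. The O-D pairs share a node. If $\ell\in P$, every label exceeds that of some origin by an amount between $0$ and $V(\ell)/\delta$. Hence, for a constant $C$,
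$$\max_v\ell_v-\min_v\ell_v\le C\,V(\ell),\qquad\forall\ell\in P.\tag{3.3}$$

Suppose that $V(\ell(s))$ is unbounded, and let $K$ be its Lipschitz constant. Choose $s_\nu$ such that $V_\nu=V(\ell(s_\nu))$ is its maximum on $[0,s_\nu]$ and $V_\nu\to\infty$. Then $s_\nu\ge V_\nu/(2K)$ for large $\nu$. Fix an origin $p$, and define on $[-1/(2K),0]$
$$\ell^\nu(s)=\frac{\ell(s_\nu+V_\nu s)-\ell_p(s_\nu)\mathbf 1}{V_\nu},\qquad X^\nu(s)=\frac{X(s_\nu+V_\nu s)-X(s_\nu)}{V_\nu}.$$
These are label trajectories for the costs $t/V_\nu$. They are uniformly Lipschitz continuous and, by (3.3), uniformly bounded. By Lemma 2.8, a subsequence converges to a label trajectory for zero costs.

Along the limit, $V\le1$, and $V=1$ at the right endpoint. By Lemma 3.2, $V$ is nonincreasing, so it is identically one and $R=0$ almost everywhere. Lemma 3.1 then gives a balanced $y$ that maximizes $y^{\mathrm T}D\ell$ over $G$. This implies $V=0$, a contradiction.

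The first statement now follows from (3.3). The second follows from Lemma 2.6(iii) and the right-continuity and local boundedness of $\pi_{pq}$. $\square$

Under any discharge rule that respects the side constraints, bounded travel times require that $F\cap G\neq\emptyset$, as is seen by taking long-run mean flows. Apart from demands on the boundary, the rule (2.2) thus sustains every demand that central routing could sustain.

We next establish the main result.

**Theorem 3.4** (convergence to the side constrained equilibrium)**.** *Let the demand be strictly feasible and the costs symmetric. In every dynamic equilibrium, the following holds as $\theta\to\infty$ outside a set of measure zero.*

**(a)** *The pair $(\beta(\theta),\pi(\theta))$ remains bounded, and each of its limit points is a static multiplier pair. In particular, it converges if that pair is unique.*

**(b)** *The distance from $\theta^{-1}\int_0^\theta y(\sigma)\,d\sigma$ to $F^*$ tends to zero.*

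**(c)** *If $t$ is strictly monotone, then $y(\theta)$ converges to the unique solution of* [TAP-SC].

**Proof.** Take the label trajectory of Lemma 2.6. By Theorem 3.3 and (2.4a),
$$\ell_v(s)=s/n+O(1),\qquad\forall v\in\mathcal N.\tag{3.4}$$
By Lemma 3.2 and (3.2), $\Phi(\ell(s))$ has a finite limit.

Let $s_\nu\to\infty$. Along a subsequence, the shifted curves
$$\big(\ell(s_\nu+\cdot)-(s_\nu/n)\mathbf 1,\ \ X(s_\nu+\cdot)-X(s_\nu)\big)$$
converge locally uniformly to a label trajectory on which $\Phi$ is constant. By Lemma 3.1, the labels of this trajectory are $\ell^*+(s/n)\mathbf 1$ with $\ell^*$ steady, and $nx(s)\in F^*$ for almost every $s$.

The set $F^*$ is closed and convex, so the distance from $n(X(s+1)-X(s))$ to $F^*$ tends to zero. By averaging, the same holds for $nX(s)/s$. Lemma 2.6(i) and (3.4) give $\int_0^\theta y=X(n\theta)+O(1)$, which proves (b).

Now let $\theta_\nu\to\infty$ avoid the exceptional sets in Definition 2.4 and Lemma 2.6, and apply the above with $s_\nu=n\theta_\nu$. By (3.4), every parameter $s$ at which some label equals $\theta_\nu$ lies within a bounded distance of $s_\nu$. At all these parameters, the label differences converge to those of the same vector $\ell^*$. Lemma 2.6(iii) therefore gives $\pi_{pq}(\theta_\nu)\to\ell_q^*-\ell_p^*$.

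By convexity and (1.2),
$$-\sum_k\beta_kg_k(0)\le\sum_k\beta_k\nabla g_k(y)^{\mathrm T}y=(\bar t(y,\beta)-t(y))^{\mathrm T}y.$$
The right-hand side is bounded, by Lemma 2.6(ii) and Theorem 3.3. Since $g(0)<0$, the vectors $\beta(\theta_\nu)$ are bounded.

By Lemma 2.6(ii), any limit point $(y^*,\beta^*)$ of $(y(\theta_\nu),\beta(\theta_\nu))$ satisfies the Karush–Kuhn–Tucker conditions of the convex program that defines $H(D\ell^*)$. A multiplier vector of a convex program is valid for all its optimal solutions. Hence $\beta^*$ is also a multiplier vector for a balanced element of $Y(D\ell^*)$, which proves (a). If $t$ is strictly monotone, then $Y(D\ell^*)$ is a single point, so $y^*\in F^*$. This proves (c). $\square$

Conditions under which the static multipliers are unique are given in [14, Lemma 2.7 and Theorem 2.8]. In the polyhedral case, the travel times settle without any such condition, and the demand may equal the capacity of the network.

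**Theorem 3.5** (finite convergence)**.** *Let $t$ be constant, let the functions $g_k$ be affine, and let $F\cap G\neq\emptyset$. Along every label trajectory on $[0,\infty)$, the labels are eventually steady, with constant differences. In every dynamic equilibrium, $\pi(\theta)$ is eventually constant, and $(\beta(\theta),\pi(\theta))$ is a static multiplier pair for almost every large $\theta$.*

**Proof.** For $\ell\in P$, let $\Lambda'(\ell)$ consist of those $(\lambda,x)\in\Lambda(\ell)$ for which $\lambda_v=\lambda_w$ on the tight links and $y^{\mathrm T}D\lambda$ is constant over $y\in Y(D\ell)$. This set is compact, and $R$ is a linear function on it. By Lemma 3.2, it contains the derivative of the trajectory for almost every $s$.

If $\ell$ is not steady, then $R>0$ on $\Lambda'(\ell)$, by Lemma 3.1. Both $\Lambda'(\ell)$ and $R$ are determined by the set of tight links and by the face $Y(D\ell)$ of the polytope $G$. There are finitely many possibilities for these. Hence there is a $\mu>0$ such that $d\Phi/ds\ge\mu$ for almost every $s$ at which $\ell(s)$ is not steady.

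By (3.2), steady labels are therefore reached at a finite $s$, and they maximize $\Phi$. From then on $R=0$ almost everywhere, so $\lambda=\mathbf 1/n$. The statements about equilibria follow from Lemma 2.6, as in the preceding proof. $\square$

With one O-D pair and link capacities only, this is the theorem of Cominetti, Correa and Olver [6].

It remains to show that the model has equilibria.

**Theorem 3.6** (existence)**.** *Under the hypotheses of Theorem 3.3 or of Theorem 3.5, there is a dynamic equilibrium that starts from the empty network.*

**Proof.** We use the viability theorem [1, Section 4.2]. It concerns a bounded right-hand side with a closed graph and convex values, defined on a closed set. If the right-hand side contains a feasible direction at every point of the set, then from every such point there is a solution that stays in the set for all $s\ge0$.

Let $\ell\in P$. Call a node $w$ other than an origin *idle* if $(D\ell)_a\le\tau_a$ on all its approaches. Each idle node has a tight approach $(v,w)$. Select one, and call $v$ the *parent* of $w$. By (2.3), we may choose $y\in Y(D\ell)$ to be zero on the approaches of all idle nodes.

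Give the links the weights $y_a$, and add the return links with weights $d_{pq}$. Between each idle node and its parent, add a link of weight $\varepsilon>0$ in each direction. Consider the continuous-time Markov chain that jumps from the head of a link to its tail at a rate equal to the weight, and let $\lambda^\varepsilon$ be a stationary distribution. Multiplying each weight by the value of $\lambda^\varepsilon$ at the head of the link gives a circulation.

At an idle node $w$ with parent $v$, only links of weight $\varepsilon$ carry inflow. Flow conservation at $w$ therefore implies
$$\lambda_w^\varepsilon-\lambda_v^\varepsilon\ge\sum_{u:\ w\text{ is the parent of }u}(\lambda_u^\varepsilon-\lambda_w^\varepsilon).$$
Each $u$ in the sum is idle and has a larger label than $w$. Induction in order of decreasing labels gives $\lambda_w^\varepsilon\ge\lambda_v^\varepsilon$.

Letting $\varepsilon\to0$ along a subsequence, we obtain $(\lambda,x)\in\Lambda(\ell)$ such that $\lambda_w\ge\lambda_v$ whenever $v$ is the parent of $w$. After a small step in the direction $\lambda$, every node other than an origin still has an approach with $(D\ell)_a\ge\tau_a$. Since $\tau>0$, following such approaches backwards leads to an origin. So $\lambda$ is a feasible direction for $P$.

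Start from $\ell_p(0)=0$ at the origins, with the other labels equal to the free-flow distances from the set of origins. Then $\ell(0)\in P$ and $D\ell(0)\le\tau$, and the viability theorem gives a label trajectory. By Theorem 3.3 or 3.5, its label differences are bounded, so all labels tend to infinity. Lemma 2.7 completes the proof. $\square$

## 4 Asymmetric costs and side constraints between junctions

Two ways of modelling the interaction in a junction are compared in [14]: side constraints and asymmetric costs. Theorem 3.4 admits every junction constraint that satisfies our assumptions. We now show that a smooth, nonsingular asymmetry in the costs, however small, can sustain an oscillation.

The surrounding network will consist of chains of links, which shift the phase of an oscillation by prescribed amounts. They are designed by means of the following result.

**Lemma 4.1** (transfer ratios of chains)**.** *Let $\omega>0$, and let $\zeta_0$ be a complex number with $0<|\zeta_0|<1$. For every $(z,\zeta)$ sufficiently close to $(i\omega,\zeta_0)$, there are numbers $\kappa_1,\dots,\kappa_N>0$ such that*
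$$\prod_{j=1}^N(1+\kappa_jz)^{-1}=\zeta.$$

**Proof.** At $z=i\omega$, the $j$th factor is $e^{-i\varphi_j}\cos\varphi_j$, where $\varphi_j=\arctan(\kappa_j\omega)$. Write $\zeta_0=|\zeta_0|e^{-i\varphi}$ with $\varphi\ge2\pi$, and consider the convex set of vectors in $(0,\pi/2)^N$ with sum $\varphi$.

For large $N$, the product $\prod_j\cos\varphi_j$ exceeds $|\zeta_0|$ when the angles are equal, and it tends to zero as $\varphi_1\to\pi/2$. It therefore equals $|\zeta_0|$ at a point where, say, $\kappa_1\ne\kappa_2$.

The logarithmic derivative of the complex product with respect to $\kappa_j$ is $-1/(\kappa_j+1/z)$. At $z=i\omega$, these numbers for $j=1,2$ are linearly independent over the reals. The implicit function theorem gives the result. $\square$

**Theorem 4.2** (asymmetry produces periodic equilibria)**.** *Consider a junction whose costs and side constraints satisfy Assumption 2.1. Suppose that its cost mapping is infinitely differentiable near a flow $f^\circ>0$ with $g(f^\circ)<0$, and that its Jacobian $J$ at $f^\circ$ is nonsingular and not symmetric. Then the junction can be placed in an acyclic network with one O-D pair such that:*

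**(a)** *all other links have separable, affine, strictly increasing costs and individual capacities;*

**(b)** *the demand is strictly feasible, and* [TAP-SC] *has a unique solution;*

**(c)** *for a suitable initial load, there is a dynamic equilibrium whose discharge rates are periodic and not constant.*

**Proof.** *The network.* Let $w$ be the junction, and let its approaches be $a=(v_a,w)$, $a=1,\dots,m$. Join the origin $p$ to each $v_a$ by a chain of links with reference flow $f_a^\circ$. Join $w$ to the destination $q$ by a chain with reference flow $f_0^\circ=\sum_{a=1}^mf_a^\circ$. Join $p$ to $q$ by a bypass chain with reference flow $1$. The demand is $d=f_0^\circ+1$.

A chain link $j$ with reference flow $f_j^\circ$ has capacity $2f_j^\circ$ and cost
$$t_j(f_j)=\alpha_j+\eta\,\kappa_j\,(f_j-f_j^\circ)/f_j^\circ,\qquad0<\eta\le1.$$
The numbers $\kappa_j>0$ are chosen below. The constants $\alpha_j>\kappa_j$ are then chosen so that all routes take equally long at the reference flow. This flow solves [TAP-SC] and saturates no constraint. It is the only solution, because the chain costs are strictly increasing and the chain flows determine the remaining flows. This gives (a) and (b).

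*The linearized system.* Let $\ell^\circ$ be the corresponding steady labels, with $\ell_p^\circ=0$. Use the departure time $\theta$ as the parameter, and write $\ell=\ell^\circ+\theta\mathbf 1+u$ with $u_p=0$. For small $u$, the local inverse $y=t^{-1}(D\ell)$ is positive and belongs to $Y(D\ell)$. With $\lambda_p=1$, the equations (2.4b)–(2.4c) determine $\lambda$ node by node, backwards from $q$. We obtain a smooth system $u'=\lambda(u,\eta)-\mathbf 1$ with a rest point at $u=0$.

To first order, the perturbations $\hat y$ and $\hat x$ of $y$ and $x$ satisfy
$$\nabla t\,\hat y=Du,\qquad\hat x_j=\hat y_j+f_j^\circ u'_{\mathrm{head}(j)},\qquad D^{\mathrm T}\hat x=0,$$
where $j$ now ranges over all links and $\nabla t$ is the Jacobian at the reference flow. These equations have the form
$$Lu'+(M_0/\eta+M_1)u=0.$$
The matrix $M_0$ comes from the chain links. It is symmetric, and it is positive definite because these links connect all nodes to $p$ when directions are ignored. The matrix $M_1$ comes from $J^{-1}$, and $u^{\mathrm T}M_1u\ge0$ by monotonicity. By flow conservation,
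$$u^{\mathrm T}Lu=\sum_jf_j^\circ(Du)_j\,u_{\mathrm{head}(j)}=\tfrac12\sum_jf_j^\circ(Du)_j^2+\tfrac12d\,u_q^2>0,\qquad u\ne0.$$
Hence $B(\eta)=-L^{-1}(M_0/\eta+M_1)$ is nonsingular for all $\eta>0$.

An eigenvalue of $-L^{-1}M_0$ with eigenvector $u$ equals $-\bar u^{\mathrm T}M_0u/\bar u^{\mathrm T}Lu$, which has a negative real part. Since $\eta B(\eta)\to-L^{-1}M_0$ as $\eta\to0$, all eigenvalues of $B(\eta)$ lie in the open left half-plane for small $\eta$.

*An unstable mode at $\eta=1$.* We seek a complex solution proportional to $e^{z\theta}$ with $\operatorname{Re}z>0$. Along a chain with reference flow $f$, the amplitude $\hat x$ is constant. Put $\rho_v=\hat x-fzu_v$ at its nodes. The equations of a chain link $j=(v,v')$ then reduce to $\rho_{v'}=\rho_v/(1+\kappa_jz)$. So prescribed values of $\hat x$ and of $u$ at the two ends can be realized if the ratio of the last $\rho$ to the first equals $\prod_j(1+\kappa_jz)^{-1}$.

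Choose amplitudes $\hat y\in\mathbb C^m$ on the approaches and $u_w\in\mathbb C$, and let $\hat y_0=\sum_{a=1}^m\hat y_a$. The junction equations require
$$u_{v_a}=u_w-(J\hat y)_a,\qquad\hat x_a=\hat y_a+f_a^\circ zu_w.$$
The chain leaving $w$ carries $\hat x_0=\hat y_0+f_0^\circ zu_w$, and the bypass carries $-\hat x_0$. Define $u_q$ by $zu_q=-\varepsilon\hat x_0$, where $\varepsilon>0$. The ratios required of the entering chains, the leaving chain and the bypass are, respectively,
$$\frac{\hat y_a+f_a^\circ z(J\hat y)_a}{\hat y_a+f_a^\circ zu_w},\qquad(1+\varepsilon f_0^\circ)\,\frac{\hat y_0+f_0^\circ zu_w}{\hat y_0},\qquad1-\varepsilon.\tag{4.1}$$

Suppose that
$$\operatorname{Im}\big[\overline{\hat y_a}\,((J\hat y)_a-u_w)\big]>0\quad(a=1,\dots,m),\qquad\operatorname{Im}\big[\overline{\hat y_0}\,u_w\big]>0.\tag{4.2}$$
We have $|A+i\omega A'|^2=|A|^2-2\omega\operatorname{Im}(\bar AA')+O(\omega^2)$. Hence all numbers in (4.1) have modulus in $(0,1)$ at $z=i\omega$, if first $\omega>0$ and then $\varepsilon$ are chosen small enough.

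To obtain (4.2), number the approaches so that $J_{12}>J_{21}$, and start with $\hat y=(1,i,0,\dots,0)$. The expressions in (4.2) for $a=1$ and $a=2$, together with the last one, add up to $J_{12}-J_{21}$. The real and imaginary parts of $u_w$ control the first two independently, so all three can be made positive. After a small change of $u_w$, we also have $\Delta_a=(J\hat y)_a-u_w\ne0$ for $a>2$.

Now set $\hat y_a=-i\varepsilon'\Delta_a$ for $a>2$. The corresponding expressions become $\varepsilon'|\Delta_a|^2+O(\varepsilon'^2)$, so (4.2) holds for small $\varepsilon'>0$.

By Lemma 4.1, the ratios (4.1) can be realized by chains at some $z$ near $i\omega$ with $\operatorname{Re}z>0$. With these chains, $z$ is an eigenvalue of $B(1)$, since $u_q\ne0$.

*Periodic solutions.* The determinant of $B(\eta)\otimes I+I\otimes B(\eta)$ is the product of all sums of two eigenvalues of $B(\eta)$. It is a polynomial in $1/\eta$, and it is nonzero for small $\eta$. So $B(\eta)$ has purely imaginary eigenvalues for only finitely many $\eta$. Across one of these values, $\eta_0\in(0,1)$, the number of eigenvalues in the right half-plane must change.

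We apply the Hopf theorem for multiple eigenvalues of Chow, Mallet-Paret and Yorke [4]. It concerns a smooth family of differential equations with a rest point whose linearization is nonsingular at $\eta_0$, has no imaginary eigenvalues at nearby $\eta\ne\eta_0$, and has different numbers of unstable eigenvalues on the two sides of $\eta_0$. Such a family has nonconstant periodic solutions arbitrarily near the rest point, for parameters arbitrarily near $\eta_0$.

Take such a solution, so small that $\lambda>0$. After a change of parameter and a shift in time, it is a label trajectory with $\ell(0)\le0$. Lemma 2.7 turns it into a dynamic equilibrium. Every label advances by the same amount in one period, so the discharge rates are periodic in real time. They are not constant, since $Du$ is not constant and $t$ is locally one-to-one. $\square$

Consider a smooth junction cost mapping whose Jacobian is positive definite throughout its capacity region. By Theorems 3.4(c) and 4.2, it guarantees convergent flows in every strictly feasible network of our class, with symmetric and strictly monotone costs elsewhere, *if and only if* it is symmetric.

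We finally show that Assumption 2.2 cannot be removed from Theorem 3.3.

**Theorem 4.3** (unbounded delays under constraints between junctions)**.** *For every $Q>2$, there is a network with one O-D pair, two routes, constant costs and affine side constraints on two links each, which satisfies Assumptions 2.1 and 2.3 and has the following property. Every demand below $Q$ is strictly feasible, but at demand $2$ some dynamic equilibrium, starting from the empty network, has $\pi(\theta)=1+\theta$.*

**Proof.** Let $\gamma=1+1/(8Q)$, and choose $N\ge2$ with $\gamma^N\ge2$. One route is a direct link $0$, and the other consists of the links $1,\dots,2N$ in this order. All costs equal one, and the side constraints are
$$f_0+f_j/Q\le1,\qquad j=1,\dots,2N.$$
Any demand below $Q$ can be sent along the second route without saturating a constraint.

Let all vehicles take the direct link, with $b_0(\theta)=\min\{\theta-1,(\theta-1)/2\}$. Their travel time is $1+\theta$. For $\theta>1$ we have $y_0(\theta)=1$, all constraints are active, and (2.2a) requires $\sum_j\beta_j(\theta)=(\theta-1)/2$.

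Let $I_m=[2\gamma^m,2\gamma^{m+1})$ for $m\ge0$, and call link $j\ge1$ *closed* during $I_m$ if $j\equiv m\pmod N$. Put $b_j(\theta)=2\gamma^m-1$ while it is closed, and $b_j(\theta)=\theta-1$ at all other times.

For $\theta\ge2$, exactly two links are closed. Give each of them $\beta_j=(\theta-1)/4$, and let the other multipliers be zero. On a closed link,
$$c_j(\theta)-1\le(\gamma-1)\theta=\frac{\theta}{8Q}\le\frac{\beta_j(\theta)}{Q},$$
so (2.2b) holds. For $\theta<2$, take $\beta_1=\max\{0,(\theta-1)/2\}$ and the other multipliers zero.

It remains to check that the second route is never faster. For departures at $\theta\le1$, this is clear from its length. For $\theta>1$, let a vehicle on this route leave link $j$ during $I_{m_j}$.

No vehicle leaves a closed link, so $m_j-j$ is never a multiple of $N$. It decreases by at most one from one link to the next, and therefore cannot pass a multiple of $N$ downwards. Hence $m_{2N}-2N\ge(m_1-1)-(N-2)$, that is, $m_{2N}\ge m_1+N+1$. The vehicle leaves link $1$ no earlier than $\theta+1$, so it reaches the destination no earlier than $\gamma^N(\theta+1)>2\theta+1$. $\square$

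The example relies on the non-uniqueness of the multipliers, which lets the distributed queue follow a deviating vehicle from one junction to the next.

## 5 Conclusions and further research

For networks with one origin or one destination and strictly feasible demand, we have shown that convex junction capacities with distributed queues keep the travel times bounded in every dynamic equilibrium. With symmetric costs, the traffic itself solves the dual of the side constrained model. The queueing interpretation of the multipliers in [14] is then a consequence of the dynamics.

The results also bear on the choice between the two modelling strategies. A junction interaction expressed through side constraints preserves convergence. One expressed through asymmetric costs may give a well-posed static model whose solution the traffic need not approach.

The analysis does not cover demands with both several origins and several destinations, constraints on individual turning movements, or queues that spill back. We have not studied the uniqueness of dynamic equilibria. Further questions are whether the oscillations of Theorem 4.2 can always be produced from an empty network, and whether the unbounded delays of Theorem 4.3 can occur when the multipliers at each instant are unique.
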